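\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{{k\alpha}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\ex}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Equilibration Times for Distributed\\Power Allocation in Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long the replicator dynamics take to reach equilibrium in the power allocation game of a parallel multiple access channel with $K$ users and $A$ channels. Mertikopoulos, Belmega, Moustakas and Lasaulce showed that convergence is exponential, with an exponent that is in general implicit. We prove a global bound with the exact exponent $c$ and a delay of $\tilde O(\chi/c)$, where $\chi$ is $\min\{K,A\}$ times the spread of the users' marginal utilities at equilibrium. All other data enter through logarithms, and the delay is worst-case optimal up to such factors. For independent Rayleigh gains with arbitrary path losses, $1/c$ is with high probability at most nearly linear in $K+A$ on the time scale of the slowest user. In homogeneous networks with $\log K\lesssim A\le K$, it equals $K^2/A$ up to logarithms. The upper bounds carry over to discrete time.

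The proof rests on an estimate for individual links: at all times, the logarithm of every transmit power is within $\tilde O(\chi)$ of an explicit linear function of time. This uses the order structure of the network. For general convex potentials, the corresponding bound on the delay is false.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{distributed} learning policy is useful in a wireless network only if it settles before the channels change. A proof of exponential convergence does not decide this, because its constants may deteriorate rapidly as the network grows. One needs to know \emph{a}) what the true exponent is; \emph{b}) how long users must wait before that exponent takes effect; and \emph{c}) how both quantities scale in typical networks.

We study these questions for the parallel multiple access channel (PMAC), in which $K$ users split their power over $A$ orthogonal channels. The resulting game has a convex potential \cite{PBLD09}, and for almost all gains it has a single equilibrium $q$, supported on a forest \cite{VT11}. Our starting point is the theorem of Mertikopoulos, Belmega, Moustakas and Lasaulce \cite[Thm.~3]{MBML}: along every interior orbit of the replicator dynamics, the Kullback--Leibler divergence $\dkl(q\|p(t))$ decays exponentially. Their exponent depends on the initial point and is given in closed form only for strict equilibria. Even there, with equal powers and a uniform start, it is smaller than the true exponent by a factor of about $K\log A$.

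Later results are of three kinds. First, for convex potentials there are explicit global bounds of order $1/t$. These go back to \cite{ABB04} and have counterparts for multi-antenna channels \cite{MM16} and for Fisher markets \cite{BDX11}, whose Eisenberg--Gale program has the same form as the PMAC potential. Second, entropic methods converge geometrically once they are close to a nondegenerate solution \cite{AIMM,AK27}; such local statements leave open how long it takes to get there. Third, explicit global exponents are known for \emph{linear} objectives \cite{Weed,MCM}, where the orbit coincides with the entropic central path \cite{ABB04}. That identity fails for the PMAC. Exponential convergence has also been obtained for power allocation with pricing \cite{DMMP} and, with a Hoffman constant, for projected gradient descent in markets \cite{GK20}. For random zero-sum games, \cite{AS24} gives polynomial bounds for Euclidean methods, but its bound for optimistic multiplicative weights is not polynomial. We know of no earlier result that settles (b) or (c) for the PMAC.

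Linearization at $q$ suggests an exponent $c$. Our main result (Theorem~\ref{thm:main}) is that this local exponent governs the whole orbit:
\[
\dkl(q\|p(t))\le \dkl(q\|p(0))\,e^{\tilde O(\chi)-ct}\qquad\text{for all }t\ge0 .
\]
Here $\chi$ is $\min\{K,A\}$ times the ratio of the largest to the smallest equilibrium marginal utility of a user. Neither $c$ nor $\chi$ can be improved, apart from the logarithms (Proposition~\ref{prop:ring}). A similar bound holds for exponential learning in discrete time (Theorem~\ref{thm:discrete}).

We then evaluate $c$ for Rayleigh gains (Theorems~\ref{thm:rayleigh} and~\ref{thm:homog}). In a homogeneous network, users reach divergence $\eps$ in time $\tilde O(K^2+(K^2/A)\log(1/\eps))$, and the coefficient of $\log(1/\eps)$ is sharp up to logarithms (Corollary~\ref{cor:time}).

The main obstacle is that a link which is needed at equilibrium may first be driven to an extremely low power, from which a multiplicative rule recovers slowly. For general convex potentials this does happen (Proposition~\ref{prop:convex}). In the PMAC, however, the dynamics reduce to an order-preserving system with one variable per channel. We trap this system between two time changes of the central path, which controls all links at once (Theorem~\ref{thm:links}).

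\paragraph*{Notational Conventions}
Users carry Latin indices and channels Greek ones. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line, while numbered constants are fixed. The symbol $\tilde O$ hides logarithmic factors.

\section{System Model}

\subsection{Static Channels}

We use the model of \cite{MBML}. User $k$ has power $P_k>0$ and access to at least two channels. An admissible pair $\ka$ is a \emph{link}, and it has gain $g_\ka>0$. We regard the links as the edges of a bipartite graph on the users and channels. Channel $\alpha$ has bandwidth $b_\alpha>0$ and noise power $\sigma_\alpha^2>0$. We write
\[
N=K+A,\qquad d=\min\{K,A\},\qquad B=\textstyle\sum_\alpha b_\alpha .
\]
The set of power profiles is $\Delta=\{p\ge0:\sum_\alpha p_\ka=P_k\text{ for all }k\}$. The total power received on channel $\alpha$ is $y_\alpha(p)=\sigma_\alpha^2+\sum_k g_\ka p_\ka$. Under single-user decoding, user $k$ obtains the rate $u_k=\sum_\alpha b_\alpha\log[y_\alpha/(y_\alpha-g_\ka p_\ka)]$. The potential and the marginal utilities are
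\begin{equation}
\Phi(p)=-\sum_\alpha b_\alpha\log y_\alpha(p),\qquad
v_\ka(p)=\frac{\partial u_k}{\partial p_\ka}=-\frac{\partial\Phi}{\partial p_\ka}=\frac{b_\alpha g_\ka}{y_\alpha(p)} .
\end{equation}

\subsection{Rayleigh Channels}

In a \emph{Rayleigh network} the gains are independent exponential variables with arbitrary means $\bar g_\ka>0$. They are sampled before learning begins and then held fixed. The network is \emph{homogeneous} if all $KA$ links are present and $\bar g_\ka=b_\alpha=\sigma_\alpha=P_k=1$.

\section{Equilibrium Analysis}

\subsection{Static Channels}

A profile $q$ is a Nash equilibrium if and only if every user transmits only on links that maximize $v_\ka(q)$. Equivalently, $q$ minimizes $\Phi$. Since $\Phi$ is strictly convex in $y$, all equilibria have the same received powers $y^*$. Put
\[
a_\ka=v_\ka(q),\qquad \lambda_k=\max_\alpha a_\ka,\qquad m_\ka=\lambda_k-a_\ka,\qquad n_\alpha=b_\alpha\sigma_\alpha^2/y_\alpha^* ,
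\]
and let $\T=\{\ka:m_\ka=0\}$ be the set of \emph{tight} links. By the definition of $y^*$,
\begin{equation}\label{eq:balance}
n_\alpha+\sum_k\lambda_kq_\ka=b_\alpha,\qquad\text{and hence}\qquad \sum_\alpha n_\alpha+\sum_kP_k\lambda_k=B .
\end{equation}

\begin{definition}
The game is \emph{regular} if $\T$ is a forest and some equilibrium is positive on every link of $\T$.
\end{definition}

Almost all gains give a regular game (Theorem~\ref{thm:rayleigh}), and we assume regularity for the rest of this subsection. Let $\Z$ be the space of vectors $z$ supported on $\T$ with $\sum_\alpha z_\ka=0$ for all $k$. For any vector $z$ indexed by the links, set
\[
\zeta_\alpha(z)=\sum_ka_\ka z_\ka,\qquad \Q(z)=\sum_\alpha\zeta_\alpha(z)^2/b_\alpha .
\]
Thus $\Q$ is the Hessian form of $\Phi$ at $q$. Deleting a link $\ka\in\T$ splits its tree into the side of $\alpha$ and the side of $k$. Let $B^+_\ka$ and $B^-_\ka$ be their respective total bandwidths. For $z\in\Z$, the contributions of any user whose tight links all end on one side cancel, so
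\begin{equation}\label{eq:cut}
\lambda_kz_\ka=\sum_{\beta\text{ on the side of }\alpha}\zeta_\beta(z)=-\sum_{\beta\text{ on the side of }k}\zeta_\beta(z).
\end{equation}
Hence $\zeta$ is injective on $\Z$, and the equilibrium is unique. A tree with $A'$ channels contributes $A'-1$ dimensions to $\Z$. Therefore $\zeta$ maps $\Z$ bijectively onto the vectors that sum to zero on each tree, where isolated channels count as trees.

\begin{definition}
The \emph{exponent} of a regular game is $c=\min\{m,2\gamma\}$, where
\[
m=\min_{\ka\notin\T}m_\ka,\qquad \gamma=\min_{0\ne z\in\Z}\frac{\Q(z)}{\sum_{\T}z_\ka^2/q_\ka},\qquad \min\emptyset=\infty .
\]
\end{definition}

\begin{proposition}\label{prop:gap}
For $\ka\in\T$ let $\tau_\ka=B^+_\ka B^-_\ka\big/[(B^+_\ka+B^-_\ka)\lambda_k^2q_\ka]$. Then
\[
\max_\T\tau_\ka\le1/\gamma\le\sum_\T\tau_\ka .
\]
Moreover, $\gamma\le\lambda_k$ whenever user $k$ has two tight links, and $0<c\le2\lambda_{\max}$.
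\end{proposition}

\begin{IEEEproof}
By \eqref{eq:cut} and Cauchy--Schwarz, $z_\ka^2/q_\ka\le\tau_\ka\Q(z)$ on $\Z$. Summing gives the upper bound on $1/\gamma$. If $B^-_\ka>0$, equality holds when $\zeta_\beta=\pm b_\beta/B^\pm_\ka$ on the two sides and $\zeta_\beta=0$ elsewhere. This gives the lower bound. If $z\in\Z$ involves only user $k$, then $\Q(z)\le\lambda_k\sum z_\ka^2/q_\ka$, because $\lambda_kq_\ka\le b_\alpha$. Finally, every user has either a non-tight link or two tight ones.
\end{IEEEproof}

\subsection{Rayleigh Channels}

The exponent can be arbitrarily small for particular gains. The next theorem shows that this is unlikely, whatever the topology and the path losses.

\begin{theorem}\label{thm:rayleigh}
A Rayleigh network is almost surely regular. Let $\nu=b_{\min}/B$ and $\rho\in(0,1)$. With probability at least $1-\rho$,
\[
c\ge\frac{\rho\,\lambda_{\min}}{CN\log N\,\log(N/(\nu\rho))}
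\qquad\text{and}\qquad
\min_\T\frac{q_\ka}{P_k}\ge\frac{\nu\rho}{CN\log N}.
\]
\end{theorem}

The factor $N$ in the bound on $c$ is needed even in homogeneous networks.

\begin{theorem}\label{thm:homog}
There is an absolute constant $C_0$ such that a homogeneous network with $K\ge3$ and $C_0\log K\le A\le K$ satisfies, with probability at least $1-C/K$,
\[
\max g_\ka\le3\log K,\qquad
\frac{A}{CK\log K}\le\lambda_{\min}\le\lambda_{\max}\le\frac{CA\log K}{K},\qquad
m\le\frac{CA\log^{19}K}{K^2}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{apx:random}.

\section{Learning Dynamics and Time to Equilibrium}

\subsection{Static Channels}

The learning rule of \cite{MBML} is the replicator equation
\begin{equation}\label{eq:RD}
\dot p_\ka=p_\ka\Big(v_\ka(p)-P_k^{-1}\sum_\beta p_{k\beta}v_{k\beta}(p)\Big),
\end{equation}
started at an interior point $p^0\in\Delta$. We measure progress by $H(p)=\dkl(q\|p)=\sum_\T q_\ka\log(q_\ka/p_\ka)$ and write $h_0=H(p^0)$. Let
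\[
\Lambda=\lambda_{\max}/\lambda_{\min},\qquad \chi=d\Lambda .
\]
The remaining data enter only through $\ell=\log\Theta$, where $\Theta\ge3$ is the largest of the numbers
\begin{equation}\label{eq:Theta}
N,\quad \Lambda,\quad \frac B{b_\alpha},\quad \frac B{P_k\lambda_k},\quad 1+\sum_k\frac{g_\ka P_k}{\sigma_\alpha^2},\quad \frac{P_k}{p^0_\ka},\quad \frac{\lambda_{\max}}c,\quad \frac{P_k}{q_\ka}\ \ (\ka\in\T).
\end{equation}
Our main result is the following (see Appendix~\ref{apx:speed} for the proof).

\begin{theorem}\label{thm:main}
In a regular game, every interior orbit of \eqref{eq:RD} satisfies
\begin{equation}\label{eq:main}
\dkl(q\|p(t))\le h_0\exp\big(C\chi\ell^5-ct\big)\qquad\text{for all }t\ge0 .
\end{equation}
The exponent is exact: $\limsup_{t\to\infty}t^{-1}\log\dkl(q\|p(t))=-c$ for almost every $p^0$, and for every interior $p^0$ if $c=m$.
\end{theorem}

\begin{remark}[Comparison with \cite{MBML}]
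If the equilibrium is strict, then $c=m$. The exponent obtained in \cite{MBML} for this case is
\[
\min_{\ka\notin\T}\ (P_k/h_0)\big(1-e^{-h_0/P_k}\big)\,m_\ka .
\]
For equal powers spread uniformly over all $A$ channels at the start, it is less than $m/(K\log A)$. That bound has no delay, so it can be the better one for small $t$. Proposition~\ref{prop:ring} shows that, in general, the exact exponent cannot be had without a delay.
\end{remark}

\begin{remark}
The asymptotic value of the exponent is what linearization predicts. The substance of Theorem~\ref{thm:main} is the term $C\chi\ell^5$. It is logarithmic in the smallest equilibrium power and in $1/c$. For fixed $A$ and $\Lambda$, it is also logarithmic in the number of users.
\end{remark}

Theorem~\ref{thm:main} is derived from a two-sided estimate for each link, proved in Appendix~\ref{apx:track}.

\begin{theorem}\label{thm:links}
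Under the hypotheses of Theorem~\ref{thm:main}, for every link and every $t\ge0$,
\begin{equation}\label{eq:links}
\Big|\log\frac{p_\ka(t)}{P_k}+m_\ka t\Big|\le C\chi\log^3(\Theta+\lambda_{\min}t).
\end{equation}
\end{theorem}

In practice, users update at discrete instants. The standard discretization of \eqref{eq:RD} is exponential learning,
\begin{equation}\label{eq:XL}
p_\ka(n+1)=P_k\,\frac{p_\ka(n)\,e^{\delta v_\ka(p(n))}}{\sum_\beta p_{k\beta}(n)\,e^{\delta v_{k\beta}(p(n))}} .
\end{equation}

\begin{theorem}\label{thm:discrete}
Let $v_{\max}=\max_\ka b_\alpha g_\ka/\sigma_\alpha^2$ and $0<\delta\le1/(4v_{\max})$. In a regular game, the iterates of \eqref{eq:XL} from an interior point $p^0$ satisfy \eqref{eq:links} with $t=n\delta$, and
\[
\dkl(q\|p(n))\le h_0\exp\big(C\chi\ell^5-c\delta n/4\big)\qquad\text{for all }n\ge0 .
\]
\end{theorem}

\subsection{Rayleigh Channels}

Let $t_\eps$ be the first time at which $H(p(t))\le\eps$. By Theorems~\ref{thm:rayleigh} and~\ref{thm:main}, with probability at least $1-\rho$,
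\begin{equation}\label{eq:time}
t_\eps\le\frac{CN\log N\,\log(N/(\nu\rho))}{\rho\,\lambda_{\min}}\Big(\chi\ell^5+\log\frac{h_0}\eps\Big)\qquad\text{for all }\eps\in(0,h_0).
\end{equation}
On the same event, the last two entries of \eqref{eq:Theta} are polynomially bounded in the other entries and $1/\rho$. For homogeneous networks everything is explicit.

\begin{corollary}\label{cor:time}
In the setting of Theorem~\ref{thm:homog}, let $p^0$ be uniform. With probability at least $1-C/\log K$,
\[
t_\eps\le CK^2\log^{11}K+C\,\frac{K^2}A\,\log^4K\,\log\frac1\eps\quad\text{for all }\eps\in(0,1),
\qquad
\liminf_{\eps\to0}\frac{t_\eps}{\log(1/\eps)}\ge\frac{K^2}{CA\log^{19}K}.
\]
With one more factor $\log K$, the upper bound also holds for the number of iterations of \eqref{eq:XL} with $\delta=1/(12\log K)$.
\end{corollary}

\begin{IEEEproof}
Take $\rho=1/\log K$. Theorems~\ref{thm:rayleigh} and~\ref{thm:homog} give $\Theta\le K^C$, $\chi\le CA\log^2K$, $1/c\le C(K^2/A)\log^4K$ and $v_{\max}\le3\log K$. Also $h_0\le K\log A$. The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:discrete}. By \eqref{eq:H} below, $H$ is at least the power on any non-tight link. So \eqref{eq:links} shows that the lower limit is at least $1/m$.
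\end{IEEEproof}

\section{Worst-Case Examples}

We first show that both factors of $\chi=d\Lambda$ are needed.

\begin{proposition}\label{prop:ring}
For all $d\ge2$ and $\Lambda\ge1$ there is a regular game with these parameters in which the uniform start has $\Theta=3\Lambda d^2$ and
\[
H(p(t))\ge h_0/(72\chi)\qquad\text{for all }t\le\chi/(4c).
\]
\end{proposition}

\begin{IEEEproof}
Let $K=A=d$, $b_\alpha=1$ and $\eta=1/(3\Lambda d^2)$. Each user $k<d$ has unit power and unit gains on channels $k$ and $k+1$. User $d$ has power $1/\Lambda$, gain $\Lambda$ on channel $d$, and gain $(1-\eta)\Lambda$ on channel $1$. The noise powers are $9/4$ on channel $1$, $7/4$ on channel $d$, and $2$ elsewhere.

Consider the profile with $q_{kk}=3/4$ and $q_{k,k+1}=1/4$ for $k<d$, and $q_{dd}=1/\Lambda$. It has $y_\alpha=3$ for all $\alpha$, so it is an equilibrium and the game is regular. We have $\lambda_k=1/3$ for $k<d$, $\lambda_d=\Lambda/3$ and $m=1/(9d^2)$. Proposition~\ref{prop:gap} gives $1/\gamma\le18d^2$, so $c=m$.

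The function $\Xi=\sum_{k<d}\log(p_{kk}/p_{k,k+1})+\Lambda^{-1}\log(p_{dd}/p_{d1})$ vanishes at $t=0$. Its derivative telescopes to $\eta/y_1\le4c/(3\Lambda)$. Suppose that $H(p(t))\le1/(72\Lambda)$. Pinsker's inequality then gives $p_{kk}\ge2P_k/3$ for all $k$, so $\Xi\ge(d-1)\log2$, and hence $t>\chi/(4c)$. Since $h_0\le d$, the claim follows.
\end{IEEEproof}

The convergence theorem of \cite{MBML} is deduced there from a statement about all star-convex potentials \cite[Thm.~6]{MBML}. That statement needs a nondegeneracy hypothesis: for one player with two strategies and potential $(x-\frac12)^4$, the error decays like $t^{-1/2}$. We do not use it. Even with nondegeneracy, convexity does not give a delay of order $1/c$ up to logarithms.

\begin{proposition}\label{prop:convex}
Consider two players with mixed strategies $(x_i,1-x_i)$ and the strictly convex potential
\[
F=\tfrac12\big[x_2-\eta^2+\eta(x_1-\tfrac14)\big]^2+\tfrac12\eta^2(x_1-\tfrac14)^2 .
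\]
As $\eta\to0$, both decay rates of the linearized replicator dynamics at the equilibrium $(\frac14,\eta^2)$ are of order $\eta^2$. Nevertheless, the orbit from $(\frac12,\frac12)$ needs time $\Omega(\eta^{-3})$ to reach divergence $\eta^3$.
\end{proposition}

\begin{IEEEproof}
The Jacobian has trace asymptotic to $-\frac{11}8\eta^2$ and determinant asymptotic to $\frac3{16}\eta^4$, which gives the first claim. The variables $X_i=\log[x_i/(1-x_i)]$ satisfy $\dot X_i=-\partial F/\partial x_i$. Therefore $\frac d{dt}(2X_2-X_1/\eta)=\eta^2-x_2\le\eta^2$. For small $\eta$, divergence at most $\eta^3$ forces $x_1\le1/3$ and $x_2\ge\eta^2/2$. Hence $\eta^2t\ge\eta^{-1}\log2+2\log(\eta^2/2)$.
\end{IEEEproof}

\section{Conclusions and Future Directions}

In the static PMAC game, the replicator dynamics attain their local exponent after a delay of $\tilde O(\chi/c)$, and this delay is optimal in the worst case up to logarithms. For Rayleigh gains we bounded the exponent from below in every network, and we determined it up to logarithms in homogeneous ones.

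The delay has not been shown to be optimal for random networks. The two bounds of Corollary~\ref{cor:time} match in the coefficient of $\log(1/\eps)$, but the additive term $\tilde O(K^2)$ comes from the worst-case length of a path and may be too large. We have not optimized the powers of the logarithms. Time-varying gains and multi-antenna links also remain open.

\appendices

\section{Tracking the Central Path}\label{apx:track}

Multiplying all bandwidths by a constant only changes the units, and so does multiplying the powers and dividing the gains by the same constant. The quantities $\Theta$, $\chi$, $H/h_0$, $ct$, $\lambda_kt$, $m_\ka t$ and $\delta v_{\max}$ are unaffected. In Appendices~\ref{apx:track} and~\ref{apx:speed} we therefore assume $B=\lambda_{\min}=1$. By \eqref{eq:balance} and \eqref{eq:Theta},
\begin{equation}\label{eq:units}
\sum_kP_k\le1,\quad 1\le\lambda_k\le\Theta,\quad b_\alpha\ge\Theta^{-1},\quad n_\alpha\ge\Theta^{-2},\quad \min_\T q_\ka\ge\Theta^{-3},\quad \Theta^{-1}\le c\le2\Theta .
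\end{equation}

We first reduce the dynamics to one variable per channel. For $w\in\R^A$ define
\[
S_k(w)=\log\sum_\alpha\frac{p^0_\ka}{P_k}e^{a_\ka w_\alpha},\qquad
I_\ka(w)=a_\ka w_\alpha-S_k(w),\qquad
p_\ka[w]=p^0_\ka e^{I_\ka(w)} .
\]
Then $p[w]\in\Delta$ and $I_\ka\le\ell$. Set
\[
Y_\alpha(w)=n_\alpha+\sum_ka_\ka p_\ka[w],\qquad f_\alpha(w)=\frac{b_\alpha}{Y_\alpha(w)}=\frac{y_\alpha^*}{y_\alpha(p[w])}.
\]
Since $v_\ka(p[w])=a_\ka f_\alpha(w)$, the solution of \eqref{eq:RD} is $p[w(t)]$, where
\begin{equation}\label{eq:w}
\dot w=f(w),\qquad w(0)=0 .
\end{equation}
Likewise, \eqref{eq:XL} is the iteration of $w\mapsto w+\delta f(w)$ from $0$.

For $\beta\ne\alpha$ we have $\partial p_\ka/\partial w_\beta\le0$, and hence $\partial f_\alpha/\partial w_\beta\ge0$. Kamke's comparison theorem \cite{Walter} applies to such smooth fields. It states that if $\dot x\le f(x)$, $\dot{\bar x}\ge f(\bar x)$ and $x(0)\le\bar x(0)$ componentwise, then $x(t)\le\bar x(t)$ for all $t\ge0$. The same order structure underlies the stability theory of markets with gross substitutes \cite{ABH59}.

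Our aim is to show that every $w_\alpha(t)$ stays close to $t$. We begin with a rough lower bound.

\begin{lemma}\label{lem:rough}
If $w$ is piecewise smooth, $w(0)=0$ and $\dot w\ge f(w)/2$, then $w_\alpha(t)\ge t/15-2\ell^2$.
\end{lemma}

\begin{IEEEproof}
Let $W=\sum_\alpha n_\alpha e^{-w_\alpha/\ell}+\sum_kP_k\lambda_ke^{-S_k/(\lambda_k\ell)}$. By \eqref{eq:balance}, $W(0)=1$. Since $P_k\dot S_k=\sum_\alpha a_\ka p_\ka\dot w_\alpha$,
\[
-\ell\dot W=\sum_\alpha\dot w_\alpha e^{-w_\alpha/\ell}\Big[n_\alpha+\sum_ka_\ka p_\ka\,e^{(w_\alpha-S_k/\lambda_k)/\ell}\Big].
\]
Because $w\ge0$ and $\lambda_k\ge1$, we have $w_\alpha-S_k/\lambda_k\ge I_\ka/\lambda_k\ge-\log(1+p^0_\ka/p_\ka)$. Apply Jensen's inequality to $x\mapsto x^{-1/\ell}$ with the weights $n_\alpha/Y_\alpha$ and $a_\ka p_\ka/Y_\alpha$. It shows that the bracket is at least
\[
Y_\alpha\Big(1+\sum_ka_\ka p^0_\ka/Y_\alpha\Big)^{-1/\ell}\ge Y_\alpha\Theta^{-1/\ell}=Y_\alpha/e .
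\]
Thus $-\ell\dot W\ge(2e)^{-1}\sum_\alpha b_\alpha e^{-w_\alpha/\ell}$.

On a tight link, $w_\alpha-S_k/\lambda_k=I_\ka/\lambda_k\le\ell$. Writing $P_k=\sum_\alpha q_\ka$ and using \eqref{eq:balance}, we get $W\le e\sum_\alpha b_\alpha e^{-w_\alpha/\ell}$. Hence $\dot W\le-W/(15\ell)$, and so $\Theta^{-2}e^{-w_\alpha/\ell}\le W\le e^{-t/(15\ell)}$.
\end{IEEEproof}

For $s>0$, let $\hat w(s)$ be the minimizer over $w>0$ of
\[
\sum_\alpha n_\alpha w_\alpha+\sum_kP_kS_k(w)-s\sum_\alpha b_\alpha\log w_\alpha .
\]
This function is coercive and has a positive definite Hessian. So $\hat w$ is well defined and smooth, and it satisfies $\hat w=sf(\hat w)$. It follows that $\hat p=p[\hat w]$ has $\hat p_\ka\propto p^0_\ka e^{sv_\ka(\hat p)}$. In other words, $\hat p$ minimizes $s\Phi+\dkl(\cdot\|p^0)$ and is the entropic central path. In particular $\Phi(\hat p)\le\Phi(q)+h_0/s$. Hence $y(\hat p)\to y^*$ and $\hat w_\alpha(s)/s\to1$ as $s\to\infty$.

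Define $\xi_\alpha(s)$ by
\begin{equation}\label{eq:xi}
\frac{d\hat w_\alpha}{ds}=(1+\xi_\alpha)\frac{\hat w_\alpha}s=(1+\xi_\alpha)f_\alpha(\hat w).
\end{equation}
Thus $\xi$ measures how far the central path is from solving \eqref{eq:w}. The next lemma is the key step. Its cut argument is in the spirit of the classical bounds on matrix scaling factors \cite{KK96}; path lengths play a similar role in the analysis of Sinkhorn's algorithm in \cite{Wang}.

\begin{lemma}\label{lem:key}
Let $\ell_s=\log(\Theta s)$ and $\eta(s)=4288\,d\ell_s^2/s$. Suppose that $s\ge1$, $\eta(s)\le1$, and $s/2\le\hat w_\alpha(s)\le2s$ for all $\alpha$. Then $|\xi_\alpha(s)|\le\eta(s)$ for all $\alpha$.
\end{lemma}

\begin{IEEEproof}
All quantities are evaluated at $\hat w(s)$, and a prime denotes $s\,d/ds$. Put
\[
\psi_\ka=a_\ka\hat w_\alpha=S_k+I_\ka,\qquad X=\max_\alpha|\xi_\alpha|,\qquad \kappa=32\ell_s(1+X)/s .
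\]
We have $0\le\psi_\ka,S_k\le2\Theta s$. Any tight link of user $k$ shows that $S_k\ge s/2-\ell\ge s/4$. Differentiating the identities $\sum_\alpha p_\ka=P_k$ and $n_\alpha\hat w_\alpha+\sum_k\psi_\ka p_\ka=sb_\alpha$ gives
\begin{equation}\label{eq:cons}
\sum_\alpha p'_\ka=0,\qquad sb_\alpha\xi_\alpha+\sum_k\psi_\ka p'_\ka=0 .
\end{equation}

Extend $\xi$ to the users by $S_k'=(1+\xi_k)S_k$. We have $S_k'=P_k^{-1}\sum_\alpha p_\ka\psi_\ka(1+\xi_\alpha)$. Moreover, $P_k^{-1}\sum_\alpha p_\ka\psi_\ka-S_k=P_k^{-1}\sum_\alpha p_\ka I_\ka$ is a relative entropy and lies in $[0,\ell]$. Therefore
\begin{equation}\label{eq:user}
|\xi_k|\le X+4\ell(1+X)/s\le X+\kappa .
\end{equation}
Also,
\[
p'_\ka=p_\ka(\psi'_\ka-S_k')=p_\ka\big[S_k(\xi_\alpha-\xi_k)+I_\ka(1+\xi_\alpha)\big].
\]
Call a link \emph{heavy} if $I_\ka\ge-8\ell_s$, and \emph{light} otherwise. A heavy link has $|I_\ka|\le8\ell_s$ and $S_k\le2\psi_\ka$. A light link has $p_\ka\le(\Theta s)^{-8}$. Hence
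\begin{equation}\label{eq:heavy}
|p'_\ka-p_\ka S_k(\xi_\alpha-\xi_k)|\le\kappa\,p_\ka S_k\quad\text{(heavy)},\qquad
|p'_\ka|\le4(\Theta s)^{-7}(1+X)\quad\text{(light)}.
\end{equation}

The relations \eqref{eq:cons}--\eqref{eq:heavy} are preserved when $\xi$ and $p'$ both change sign. So we may assume that $\xi_{\alpha_0}=X$ for some channel $\alpha_0$. Let $\U$ be the set of users and channels that can be reached from $\alpha_0$ along heavy links, with $\xi$ dropping by at most $\kappa$ at each step. A simple path has at most $2d$ links, so $X-2d\kappa\le\xi\le X+\kappa$ on $\U$. By \eqref{eq:cons},
\[
s\sum_{\alpha\in\U}b_\alpha\xi_\alpha=-\sum_\ka\big(\psi_\ka\mathbf 1_{\alpha\in\U}-S_k\mathbf 1_{k\in\U}\big)\,p'_\ka .
\]
We bound the terms on the right in three groups.
\begin{itemize}
\item On a heavy link with exactly one end in $\U$, the value of $\xi$ at that end exceeds the value at the other end by more than $\kappa$. By \eqref{eq:heavy}, such a link contributes a nonpositive amount.
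\item A heavy link with both ends in $\U$ contributes at most
\[
|I_\ka p'_\ka|\le8\ell_s(2d+2)\kappa\,p_\ka S_k\le64d\ell_s\kappa\,\psi_\ka p_\ka .
\]
Recall that $\sum_k\psi_\ka p_\ka\le sb_\alpha$.
\item There are at most $\Theta^2$ light links, and their coefficients are at most $2\Theta s$ in absolute value. Together they contribute at most $8\Theta^{-4}(1+X)\le b_{\alpha_0}(1+X)$.
\end{itemize}
Dividing by $s\sum_{\alpha\in\U}b_\alpha$, we obtain $X-2d\kappa\le64d\ell_s\kappa+\kappa$. Thus $X\le67d\ell_s\kappa=\eta(s)(1+X)/2$. This gives first $X\le1$ and then $X\le\eta(s)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:links}]
Since $d\le\Theta$, we can choose $s_0=C_1d\ell^2$ so that $\eta$ is decreasing and at most $1/10$ on $[s_0,\infty)$. Suppose that the hypothesis of Lemma~\ref{lem:key} holds on $[s,\infty)$ for some $s\ge s_0$, as it does for large $s$. Integrating \eqref{eq:xi} gives
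\[
\Big|\log\frac{\hat w_\alpha(s)}s\Big|\le\int_s^\infty\frac{\eta(x)}x\,dx\le5\eta(s)<\log2 .
\]
By continuity, the hypothesis therefore holds on all of $[s_0,\infty)$. So for $s\ge s_0$,
\begin{equation}\label{eq:path}
|\xi_\alpha(s)|\le\eta(s),\qquad|\hat w_\alpha(s)-s|\le Cd\ell_s^2 .
\end{equation}

Let $t_1=30(s_0+\ell^2)$. Lemma~\ref{lem:rough} gives $w(0)\le\hat w(s_0)\le w(t_1)$. Let $s_\pm$ solve $\dot s_\pm=1/(1\mp\eta(s_\pm))$ with $s_\pm(0)=s_0$. By \eqref{eq:xi} and \eqref{eq:path}, $\hat w(s_+(t))$ is a supersolution of \eqref{eq:w} and $\hat w(s_-(t))$ is a subsolution. Hence
\begin{equation}\label{eq:sandwich}
w(t)\le\hat w(s_+(t)),\qquad w(t_1+t)\ge\hat w(s_-(t)).
\end{equation}
Since $1/2\le\dot s_\pm\le2$ and $|\dot s_\pm-1|\le2\eta(s_\pm)$,
\[
|s_\pm(t)-s_0-t|\le2\int_0^t\eta(s_0+x/2)\,dx\le Cd\log^3(\Theta+t).
\]
Combine this with \eqref{eq:path} and \eqref{eq:sandwich}, and use $w\ge0$ for $t\le t_1$. The result is
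\begin{equation}\label{eq:track}
|w_\alpha(t)-t|\le R(t):=Cd\log^3(\Theta+t)\qquad\text{for all $\alpha$ and all }t\ge0 .
\end{equation}
It follows that $\lambda_k(t-R)-\ell\le S_k\le\lambda_k(t+R)$. Since $\log(p_\ka/P_k)=\log(p^0_\ka/P_k)+a_\ka w_\alpha-S_k$, the left side of \eqref{eq:links} is at most $\ell+2\Lambda R(t)$.
\end{IEEEproof}

\section{The Global Convergence Estimate}\label{apx:speed}

As in \cite{MBML}, we use the identity $\dot H=-L$ along \eqref{eq:RD}, where $L(p)=\sum_\ka(q_\ka-p_\ka)v_\ka(p)$. Write
\[
z=p-q,\qquad r_\alpha=y_\alpha(p)/y^*_\alpha\in[\Theta^{-1},\Theta],\qquad \omega=\sum_{\ka\notin\T}p_\ka,\qquad \varphi(x)=x-1-\log x .
\]
Then $\zeta_\alpha(z)=b_\alpha(r_\alpha-1)$ and $\sum_\alpha\zeta_\alpha(z)=-\sum_\ka m_\ka p_\ka$. Therefore
\begin{align}
L&=\sum_\alpha b_\alpha\Big(\frac1{r_\alpha}-1\Big)=\sum_\ka m_\ka p_\ka+\sum_\alpha b_\alpha\frac{(r_\alpha-1)^2}{r_\alpha},\label{eq:L}\\
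H&=\omega+\sum_\T q_\ka\,\varphi(p_\ka/q_\ka).\label{eq:H}
\end{align}
Moving each user's non-tight power onto one of that user's tight links gives a profile $q+\tilde z$ with $\tilde z\in\Z$ and $\|\tilde z-z\|_1\le2\omega$. We need one global and one local lower bound on $L$.

\begin{lemma}\label{lem:global}
Let $E\ge1$ and suppose that $p_\ka\ge e^{-E}q_\ka$ on $\T$. Then $H\le CE\,(\ell L/c+\Theta^C\omega)$.
\end{lemma}

\begin{IEEEproof}
Let $G(z)=\sum_\T\min\{z_\ka^2/q_\ka,|z_\ka|\}$. We have $\varphi(x)\le\min\{(x-1)^2,|x-1|\}$ for $x\ge1/2$, and $\varphi(x)\le4(1-x)^2\log(1/x)$ for $x<1/2$. So $H\le\omega+4EG(z)$. In the norm $\|\cdot\|_1$, the function $G$ is $2$-Lipschitz and $L$ is $\Theta^3$-Lipschitz. Replacing $z$ by $\tilde z$, we see that it suffices to prove $G(z)\le C\ell L/\gamma$ when $0\ne z\in\Z$.

We first claim that
\begin{equation}\label{eq:l1}
\|x\|_1\le(4\ell/\gamma)\,\|\zeta(x)\|_1\qquad\text{for all }x\in\Z .
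\end{equation}
The vector $\zeta(x)$ is a nonnegative combination, of total weight $\|\zeta(x)\|_1/2$, of differences of two coordinate vectors in the same tree. Let $\alpha_0,k_1,\alpha_1,\dots,k_n,\alpha_n$ be the path in $\T$ joining two such channels. The preimage of the difference has entries $\pm1/\lambda_{k_i}$ on this path, so its norm is $2\sum_i1/\lambda_{k_i}$. Write $B_i^\pm=B^\pm_{k_i\alpha_i}$. Proposition~\ref{prop:gap} and $\lambda_kq_\ka\le b_\alpha$ give
\[
\frac\gamma{\lambda_{k_i}}\le\min\Big\{1,\frac{b_{\alpha_i}}{B_i^-}+\frac{b_{\alpha_i}}{B_i^+}\Big\}\le2\log\Big(1+\frac{b_{\alpha_i}}{B_i^-}\Big)+\frac{b_{\alpha_i}}{B_i^+}.
\]
Since $B^-_{i+1}\ge B_i^-+b_{\alpha_i}$, the first terms telescope to at most $2\ell$. Since $B^+_{i+1}\le B_i^+-b_{\alpha_i}$, the second term is at most $\log(B_i^+/B_{i+1}^+)$ for $i<n$, and it is at most $1$ for $i=n$. Thus $\sum_i\gamma/\lambda_{k_i}\le3\ell+1\le4\ell$, which proves \eqref{eq:l1}.

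Now write $\zeta(z)=\zeta^{(1)}+\zeta^{(2)}$, where $\zeta^{(1)}$ keeps the coordinates with $r_\alpha>2$. By \eqref{eq:L},
\[
\|\zeta^{(1)}\|_1\le2L,\qquad\sum_\alpha(\zeta^{(2)}_\alpha)^2/b_\alpha\le2L .
\]
On each tree, subtract from $\zeta^{(i)}$ the multiple of $b$ that makes its sum zero. This at most doubles the first quantity and does not increase the second. The preimages $z^{(1)},z^{(2)}\in\Z$ of the resulting vectors add up to $z$. Each summand of $G$ increases with $|z_\ka|$ and at most quadruples when $z_\ka$ is doubled. Hence
\[
G(z)\le4\|z^{(1)}\|_1+4\sum_\T(z^{(2)}_\ka)^2/q_\ka\le(64\ell+8)L/\gamma ,
\]
as required.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
There is an absolute constant $C_2$ such that $L\ge cH-\Theta^{C_2}H^{3/2}$ whenever $H\le\Theta^{-C_2}$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:H}, $\omega\le H$. By Pinsker's inequality, $\|z\|_1\le\sqrt{2H}$. In view of \eqref{eq:units}, for $C_2$ large all $r_\alpha$, and all ratios $p_\ka/q_\ka$ on $\T$, lie in $[1/2,2]$. Taylor expansion of \eqref{eq:L} and \eqref{eq:H} then gives
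\[
L=\sum_\ka m_\ka p_\ka+\Q(\tilde z)+O(\Theta^CH^{3/2}),\qquad
H=\omega+\frac12\sum_\T\frac{\tilde z_\ka^2}{q_\ka}+O(\Theta^CH^{3/2}),
\]
with absolute implied constants. By the definition of $c$, the main term of $L$ is at least $c$ times the main term of $H$. Finally, $c\le2\Theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be a large absolute constant; in this proof $C$ does not depend on $M$. Put $t_2=M^2\chi\ell^5/c\le M^2\Theta^8$. For $t\in[t_2,2t_2]$, the right side of \eqref{eq:links} is at most $E=C\chi\ell^3\log^3M$. On this interval, Theorem~\ref{thm:links} gives $p_\ka\ge e^{-E}q_\ka$ on $\T$ and
\[
\omega\le\Theta^2e^{E-ct_2}\le\Theta^{2-M^2/2}.
\]
So, for $M$ large, Lemma~\ref{lem:global} yields
\begin{equation}\label{eq:middle}
H\le\frac{t_2}{M\ell}\,L+\Theta^{-M}\qquad\text{on }[t_2,2t_2].
\end{equation}
We have $\dot H=-L\le0$ and $h_0\le\ell$. Gr\"onwall's lemma therefore gives $H(p(2t_2))\le(1+\ell)\Theta^{-M}\le\Theta^{1-M}$.

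For $M$ large, Lemma~\ref{lem:local} applies from time $2t_2$ on. We may assume $H>0$. Then $U=H^{-1/2}$ satisfies
\[
\dot U\ge\frac c2\Big(U-\frac{\Theta^{C_2}}c\Big),\qquad U(2t_2)\ge\frac{2\Theta^{C_2}}c .
\]
Hence $U(t)\ge\frac12U(2t_2)e^{c(t-2t_2)/2}$, and so $H(p(t))\le4h_0e^{-c(t-2t_2)}$ for $t\ge2t_2$. The same bound holds for $t\le2t_2$, since $H\le h_0$. This proves \eqref{eq:main}.

It remains to show that the exponent is exact. If $c=m$, this follows from $H\ge\omega$ and \eqref{eq:links}. Suppose that $c=2\gamma<m$. The Jacobian of \eqref{eq:RD} at $q$, on the affine hull of $\Delta$, is block triangular. Its eigenvalues are $-m_\ka$ for $\ka\notin\T$, together with the negatives of the eigenvalues of $\Q$ on $\Z$ relative to $\sum_\T z_\ka^2/q_\ka$. In particular, $-\gamma$ is an eigenvalue.

Let $\gamma'>\gamma$ be such that $-\gamma'$ is not an eigenvalue. By the strong stable manifold theorem \cite{Shub}, every orbit with $\|p(t)-q\|=O(e^{-\gamma't})$ eventually lies in a fixed $C^1$ manifold whose dimension is the number of eigenvalues below $-\gamma'$. This manifold has positive codimension. Its preimages under the flow at integer times therefore form a null set. Letting $\gamma'\downarrow\gamma$ along a sequence and using $H\ge\frac12\|p-q\|_1^2$ completes the proof.
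\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:discrete}]
Note that $v_{\max}\ge\lambda_{\max}\ge1$. We first prove \eqref{eq:track} for the iterates. The map $F(w)=w+\delta f(w)$ preserves order. Indeed, its off-diagonal derivatives are nonnegative, and
\[
\partial F_\alpha/\partial w_\alpha\ge1-\delta\sum_kv_\ka a_\ka p_\ka/Y_\alpha\ge1-\delta v_{\max}>0 .
\]
Interpolate the iterates $w(n\delta)$ linearly. Within one step, no $p_\ka[w]$ falls by more than a factor $e^{1/4}$. Hence $\dot w\ge f(w)/2$, and Lemma~\ref{lem:rough} applies.

Define sequences $s_\pm$, starting at $s_0$, by the recursion $s\mapsto s(1+\delta/s)^{1/(1\mp\eta(s))}$. We have $F(\hat w(s))=(1+\delta/s)\hat w(s)$, and $\eta$ is decreasing. So \eqref{eq:xi} and \eqref{eq:path} show that $\hat w(s_+)$ and $\hat w(s_-)$ are a supersolution and a subsolution of the iteration. This gives \eqref{eq:sandwich}, with $t_1$ rounded up to a multiple of $\delta$. The increments of $s_\pm$ lie in $[\delta/2,2\delta]$ and equal $\delta(1+O(\eta(s_\pm)))$. Thus \eqref{eq:track}, \eqref{eq:links} and \eqref{eq:middle} follow as before at the times $n\delta$.

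Next, the inequalities $\log x\le x-1$ and $e^x\le1+x+x^2$ (for $x\le1$) give
\[
H(p(n+1))-H(p(n))\le-\delta L+\delta^2\sum_\ka p_\ka(v_\ka-\lambda_k)^2 .
\]
Here $v_\ka-\lambda_k=v_\ka(1-r_\alpha)-m_\ka$. Moreover $v_\ka\le\lambda_{\max}/r_\alpha$ and $\sum_kp_\ka v_\ka\le b_\alpha$. By \eqref{eq:L}, the last sum is therefore at most $2\lambda_{\max}L$. So each step decreases $H$ by at least $\delta L/2$.

At least $t_2/(2\delta)$ steps fall within $[t_2,2t_2]$. By \eqref{eq:middle}, $H\le\Theta^{1-M/4}$ after these steps. For $M$ large, Lemma~\ref{lem:local} then gives $L\ge cH/2$, so every later step multiplies $H$ by at most $1-c\delta/4$.
\end{IEEEproof}

\section{The Exponent of a Rayleigh Network}\label{apx:random}

We return to the original units. We vary one gain at a time and compare it with a threshold determined by the others. This device is borrowed from the isolation lemma \cite{MVV} and its use in smoothed analysis \cite{BV06}.

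\begin{IEEEproof}[Proof of Theorem~\ref{thm:rayleigh}]
\emph{Thresholds.} Fix a link $\ka$. Let $\hat g_\ka$ be the value of $\lambda_ky_\alpha^*/b_\alpha$ in the game from which this link has been deleted. It is independent of $g_\ka$. If $g_\ka<\hat g_\ka$, the equilibria of the smaller game remain equilibria, and $m_\ka=\lambda_k(1-g_\ka/\hat g_\ka)>0$. If $g_\ka>\hat g_\ka$, none of them does, so every equilibrium has $q_\ka>0$. Equality has probability zero.

On a tight link, $g_\ka=\lambda_ky^*_\alpha/b_\alpha$. So along a cycle in $\T$, the two products of alternate gains would be equal, which also has probability zero (compare \cite{VT11}). The game is thus almost surely regular, and
\begin{equation}\label{eq:count}
\sum_\ka\ex\,e^{-\hat g_\ka/\bar g_\ka}=\ex|\T|\le N .
\end{equation}

Write $\theta=\log g_\ka$ and $\hat\theta=\log\hat g_\ka$, and let $\eta=\rho/(C_3N\log N)\le1/N$. The density of $\theta$ is $xe^{-x}$, evaluated at $x=e^\theta/\bar g_\ka$. Its supremum $D_\ka$ over $[\hat\theta-\eta,\infty)$ is at most $(1+s)e^{-s}$, where $s=e^{-\eta}\hat g_\ka/\bar g_\ka$. Treating $s\ge3\log N$ and $s<3\log N$ separately, we find
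\[
D_\ka\le(1+3\log N)\big(N^{-3}+e^3e^{-\hat g_\ka/\bar g_\ka}\big).
\]
By \eqref{eq:count}, $\sum_\ka\ex D_\ka\le CN\log N$. So for $C_3$ large, with probability at least $1-\rho/2$, every link has $|\theta-\hat\theta|>\eta$. On this event $m\ge\eta\lambda_{\min}/2$.

\emph{Sensitivity.} Fix the other gains and let $\theta>\hat\theta$ vary. For almost all values of the other gains, the set of irregular values of $g_\ka$ is null, by Fubini's theorem. It is also semialgebraic, and hence finite. Near a regular value, $\T$ is constant by continuity.

Put $x=\lambda_kq_\ka$ and $B^\pm=B^\pm_\ka$. Let $W^-$ be the sum of the numbers $P_j\lambda_j$ and $n_\beta$ over the side of $k$, and let $W^+$ be the same sum over the side of $\alpha$. By \eqref{eq:balance}, $W^-=B^-+x$ and $W^+=B^+-x$. Within each side, the other tight links fix the ratios of all the $\lambda_j$ and $1/y^*_\beta$. So, locally, $W^-$ is a constant multiple of $\lambda_k$ and $W^+$ is a constant multiple of $1/y^*_\alpha$. Consequently $\theta=\log(W^-/W^+)+\text{const}$, and $q_\ka$ is a constant multiple of $x/W^-$. Differentiation gives
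\begin{equation}\label{eq:J}
J_\ka:=\frac{d\log q_\ka}{d\theta}=\frac{B^-(B^+-x)}{(B^-+B^+)\,x}\ge\max\{0,\ \lambda_k\tau_\ka-1\}.
\end{equation}

The function $-\min\Phi$ is convex in $\theta$, being a maximum of convex functions. Its derivative at a regular value is $x$. Since $\lambda_k$ is continuous in $\theta$, it follows that $q_\ka$ can only jump upwards at irregular values. Thus $u=q_\ka/P_k$ is nondecreasing in $\theta$.

We have $W^-\ge P_k\lambda_k$, $W^+\ge b_\alpha-x$, $P_k\lambda_k\le B$ and $\nu\le1/2$. So as long as $u\le\nu/2$,
\[
\frac{du}{d\theta}=\frac{B^-}{W^-}\cdot\frac{W^-W^+}{(W^-+W^+)P_k\lambda_k}\ge(1-u)\,\frac{\nu-u}2\ge\frac\nu6 .
\]
Hence $u\ge\nu\eta/6$ whenever $\theta>\hat\theta+\eta$. This is the claimed bound on $q_\ka$. Since $u\le1$, it also gives $\int_{\hat\theta+\eta}^\infty J_\ka\,d\theta\le\log(6/(\nu\eta))$.

\emph{Conclusion.} Integrating against the density of $\theta$ and summing over the links, we get
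\[
\ex\sum_\ka J_\ka\mathbf 1\{g_\ka>e^\eta\hat g_\ka\}\le CN\log N\,\log\frac6{\nu\eta}.
\]
With probability at least $1-\rho/2$, the sum is at most $2/\rho$ times this bound. On the intersection with the earlier event, the sum runs over exactly the tight links. Proposition~\ref{prop:gap} and \eqref{eq:J} give $\lambda_{\min}/\gamma\le N+\sum_\T J_\ka$, and the theorem follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:homog}]
We may assume that $K$ is large. Let $\Gamma=3\log K$. Let $\mathcal E$ be the event that all gains are at most $\Gamma$ and that, for every user and every channel, at most a quarter of its gains are below $1/4$. Since $1-e^{-1/4}<1/4$, a union bound and Hoeffding's inequality give $\Pr(\mathcal E)\ge1-2/K$ for $C_0$ large.

\emph{Size of $\lambda$ and $y^*$.} On $\mathcal E$ we have $\sum_\alpha y^*_\alpha\le2K\Gamma$, so at least half of the channels have $y_\alpha^*\le4K\Gamma/A$. By \eqref{eq:balance}, $\sum_k\lambda_k\le A$, so at least half of the users have $\lambda_k\le2A/K$. Every user has a gain of at least $1/4$ to one of these channels, and every channel has such a gain to one of these users. Now $g_\ka\le\lambda_ky^*_\alpha$, with equality on $\T$, and an unused channel has $y_\alpha^*=1$. These facts give first the lower bounds and then the upper bounds in
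\begin{equation}\label{eq:range}
\frac A{16K\Gamma}\le\lambda_k\le\frac{8A\Gamma}K,\qquad\frac K{8A}\le y^*_\alpha\le\frac{16K\Gamma^2}A .
\end{equation}

\emph{Weight of the unused links.} Let $\mu_\ka=\exp(-\lambda_ky_\alpha^*)$ and $V=\sum_{\ka\notin\T}\mu_\ka$. We claim that
\begin{equation}\label{eq:V}
\Pr\big(\mathcal E\cap\{V<K\Gamma^{-18}\}\big)\le1/K .
\end{equation}
Suppose that this event occurs. Order the users by increasing $\lambda_k$ and the channels by increasing $y^*_\alpha$. Since $\T$ is a forest, the first $i$ users and the first $j$ channels are joined by at least $(i-1)(j-1)$ non-tight links. Each of these links has $\mu\ge\mu_{ij}$. Hence
\[
\sum_{i,j\ge2}\mu_{ij}\le(1+\log K)^2\,V\le K\Gamma^{-16}.
\]
The first channel $\alpha_1$ has $y^*_{\alpha_1}\le2K\Gamma/A$. So at most $K/4+8K\Gamma/A\le K/2$ users put all their power on it. There is thus a set $\mathcal I$ of $\lceil K/3\rceil$ users, not including the first, each of whom has a tight link to a channel other than $\alpha_1$.

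Round $\lambda_k$ and $y^*_\alpha$ down to integer powers $\tilde\lambda_k$ and $\tilde y_\alpha$ of $1+1/\Gamma$. Then $\tilde\mu_\ka:=\exp(-\tilde\lambda_k\tilde y_\alpha)\le e^3\mu_\ka+K^{-3}$. Consequently:
\begin{enumerate}
\item[(i)] $\sum_{k\in\mathcal I}\sum_{\alpha\ne\alpha_1}\tilde\mu_\ka\le K\Gamma^{-15}/3$;
\item[(ii)] every $k\in\mathcal I$ has $g_\ka\ge\tilde\lambda_k\tilde y_\alpha$ for some $\alpha\ne\alpha_1$.
\end{enumerate}
By \eqref{eq:range}, each rounded number has at most $\Gamma^2$ possible values. So there are at most $K2^K\Gamma^{4K}$ choices of $(\alpha_1,\mathcal I,\tilde\lambda,\tilde y)$. Fix a choice that satisfies (i). By independence and the inequality of arithmetic and geometric means, (ii) has probability at most
\[
\prod_{k\in\mathcal I}\sum_{\alpha\ne\alpha_1}\tilde\mu_\ka\le\Gamma^{-5K}.
\]
A union bound over the choices proves \eqref{eq:V}.

\emph{A small slack.} The game is regular with a given forest $\T$ if and only if two conditions hold. First, the game restricted to $\T$ has an equilibrium that is positive on all its links. Second, $g_\ka<\lambda_ky^*_\alpha$ for all other links, where $\lambda$ and $y^*$ are those of the restricted game.

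Condition on $\T$ and on its gains; this determines $\lambda$, $y^*$ and $V$. By the above, the remaining gains are independent exponential variables, each conditioned to lie below $\lambda_ky_\alpha^*$. Each is within $\eta$ of that value with probability at least $\min\{1,\eta\mu_\ka\}$. So the probability that none is within $\eta$ is at most $e^{-\eta V}$.

Take $\eta=\Gamma^{19}/K$. By \eqref{eq:V} and \eqref{eq:range}, with probability at least $1-4/K$, the event $\mathcal E$ holds and some non-tight link has $m_\ka\le\eta/y^*_\alpha\le8A\Gamma^{19}/K^2$.
\end{IEEEproof}

\end{document}
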